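# The Critical Cooling Rate for Bayesian Learning of Mixed Equilibria in Two-Player, Finite-Action Games

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Brock, Marimon, Rust and Sargent (1988) showed that, at a fixed noise level σ, their modified Bayesian learning algorithm can converge only to a locally stable equilibrium of a perturbed game. They conjectured that lowering σ at rate $1/\sqrt t$ or $1/\log t$ would lead it to an exact Nash equilibrium. For logit noise $\sigma_t=\sigma_1t^{-a}$ and almost every two-player game, we determine which equilibria the players' action probabilities can reach, and the critical value of $a$. The equilibrium must satisfy an eigenvalue condition. If it does, and each player mixes over at least three actions, the critical exponent is $1/3$. Convergence at a polynomial rate has positive probability below this value and probability zero above it. With exactly three actions, convergence at any rate has probability zero above it. We also prove the global convergence conjecture for the rate $1/\log t$, and show that at the rate $1/\sqrt t$ the action probabilities never converge to a regular mixed equilibrium.

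&nbsp;

A mixed Nash equilibrium asks each player to randomize with probabilities that are determined by someone else's payoffs. A player who knows only her own payoffs has to learn these probabilities from experience. In the modified Bayesian algorithm of Brock, Marimon, Rust and Sargent (1988, henceforth BMRS), now usually called stochastic fictitious play, she responds optimally to her opponent's past frequencies after her payoffs receive a shock of size σ. The main theorem of BMRS (Theorem 5 of their section 4) identifies the possible limits for fixed σ as the locally stable Bayesian Nash equilibria (BNE) of the perturbed game. To reach an equilibrium of the original game, σ must go to zero during play. BMRS conjectured that, under rank and stability conditions, a hot start followed by cooling at rate $1/\sqrt t$ or $1/\log t$ succeeds with probability close to 1.

This paper extends their theorem to the cooled algorithm with logit shocks, supplies a converse, and locates the critical cooling rate. Sampling error in the beliefs is of order $t^{-1/2}$, so one might expect any cooling slower than $t^{-1/2}$ to be safe. This is correct for zero-sum games and for equilibria that mix two actions. With three or more actions it is wrong for almost every game, and the critical rate is $t^{-1/3}$. Section 2 states the results. Section 3 proves local and global convergence under slow cooling. Section 4 rules out unstable equilibria and the rate $1/\sqrt t$. Sections 5 and 6 show that the exponent $1/3$ cannot be improved.

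The following heuristic lies behind the proofs. Let $r$ be the distance from the action probabilities to a stable mixed equilibrium. On a suitable time scale the linearized motion is a rotation, and the averaging of beliefs adds a pull of size $\sigma r$ toward the center. Quadratic terms average out over a rotation. Cubic terms, of size $r^3$, generically do not. The pull therefore dominates only when $r\ll\sqrt\sigma$. Sampling error keeps $r$ at about $1/(\sigma\sqrt t)$, so convergence calls for $t\sigma^3\to\infty$. The main difficulty is to prove that the process really escapes under faster cooling, since the cubic terms push inward in some directions.

The literature on fixed σ is well developed. Fudenberg and Kreps (1993), Kaniovski and Young (1995) and Benaïm and Hirsch (1999) treat $2\times2$ games. The last paper, building on Pemantle (1990), also relates local stability to convergence with positive probability in general games. Hofbauer and Sandholm (2002) obtain global convergence in several classes, including zero-sum and potential games. Ellison and Fudenberg (2000) study linear stability for small σ. Hofbauer and Hopkins (2005) show that a mixed equilibrium is stable for all perturbations only in games equivalent to zero-sum games. So and Ma (2025) prove convergence of a deterministic version under a spectral condition imposed for every regularizer.

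For vanishing σ, Leslie and Collins (2006) obtain convergence of beliefs in zero-sum and potential games, and Benaïm and Faure (2013) prove that regret vanishes for all $a<1$. Muthukumar, Phade and Sahai (2020) show that action probabilities cannot converge almost surely in competitive $2\times2$ games for a class of rules that includes $a=1/2$. Their result anticipates our threshold for two actions. To our knowledge, the exponent $1/3$ and the convergence to exact mixed equilibria of any size on open sets of general-sum games are new.

## 2. Nash Equilibria as Limits of the Cooled Algorithm

Player $i$ has $N_i$ actions. The payoff matrices are $A$ (of size $N_1\times N_2$) and $B$ (of size $N_2\times N_1$), with rows indexed by the player's own action. Let $L(v)_j=e^{v_j}/\sum_me^{v_m}$. Extreme value shocks give the response probabilities

$$\Pi(p,\sigma)=\big(L(Ap_2/\sigma),\,L(Bp_1/\sigma)\big).\tag{1}$$

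A BNE is a fixed point of $\Pi(\cdot,\sigma)$. It is *locally stable* if all eigenvalues of the Jacobian of $\Pi(p,\sigma)-p$ have negative real parts there.

The algorithm starts from an arbitrary pair of prior beliefs $p(1)$. At date $t$ the players draw actions independently with *action probabilities* $\pi(t)=\Pi(p(t),\sigma_t)$. If $d(t+1)$ is the pair of unit vectors recording these actions, then

$$p(t+1)=p(t)+\frac{d(t+1)-p(t)}{t+1}.\tag{2}$$

**Definition.** A sample path *learns* $p^*$ if $\pi(t)\to p^*$. It *learns $p^*$ polynomially* if $|\pi(t)-p^*|=O(t^{-\theta})$ for some $\theta>0$.

By the strong law for martingales, learning implies $p(t)\to p^*$ almost surely, and $p^*$ is then a Nash equilibrium if $\sigma_t\to0$. For fixed σ, convergence of beliefs also implies convergence of action probabilities. Under cooling it need not, and our negative results concern action probabilities.

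Fix a Nash equilibrium $p^*$ with supports $S_1,S_2$. Let $U_i$ be the space of vectors supported on $S_i$ whose entries sum to zero, and let $U=U_1\times U_2$. Let $\bar Ap_2$ and $\bar Bp_1$ be the orthogonal projections of $Ap_2$ on $U_1$ and of $Bp_1$ on $U_2$. Put $\Gamma p=(\bar Ap_2,\bar Bp_1)$, so that $\Gamma p^*=0$.

We call $p^*$ *regular* if unused actions are strictly inferior and Γ is invertible on $U$. The supports then have a common size $k$, and we write $n=k-1$. Almost every game has finitely many equilibria, all regular (Harsanyi, 1973). Let $P_i=\operatorname{diag}(p_i^*)-p_i^*p_i^{*\top}$ and

$$M=\bar AP_2\bar BP_1:\;U_1\to U_1.\tag{3}$$

**Definition.** A regular equilibrium is *elliptic* if all eigenvalues of $M$ are real and negative. We write them as $-\omega_1^2,\dots,-\omega_n^2$ and call the $\omega_j>0$ its *frequencies*.

Strict equilibria are vacuously elliptic. A regular equilibrium of a zero-sum game is elliptic because $-M$ is a product of two positive definite maps. Ellipticity with distinct frequencies survives every small change in $(A,B)$.

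**Theorem 1.** *Put $a_1=1$, $a_2=1/2$, and $a_k=1/3$ for $k\ge3$. For Lebesgue almost every game, the following holds for every Nash equilibrium $p^*$, with support size $k$, every prior, and every schedule $\sigma_t=\sigma_1t^{-a}$ with $\sigma_1>0$ and $0<a<1$.*

*(i) If $p^*$ is elliptic and $a<a_k$, then $p^*$ is learned polynomially with positive probability.*

*(ii) If $p^*$ is not elliptic, or if $k\ge2$ and $a\ge1/2$, then $p^*$ is learned with probability zero.*

*(iii) If $k\ge3$ and $a>1/3$, then $p^*$ is learned polynomially with probability zero.*

*(iv) The word "polynomially" can be deleted from (iii) when $k=3$. For each $k\ge4$, it can be deleted for almost every game in a nonempty open set of $k\times k$ games with an elliptic, completely mixed $p^*$.*

**Theorem 2.** *For almost every game the following holds. Suppose there is a continuous curve $\bar p(\sigma)$, $0<\sigma<\infty$, of locally stable BNE. Then $\bar p(\sigma)$ tends to an elliptic Nash equilibrium $p^*$ as $\sigma\to0$. There is $a_0>0$ such that, for $\sigma_t=\sigma_1/(1+\log t)$ and for $\sigma_t=\sigma_1t^{-a}$ with $0<a\le a_0$, the probability of learning $p^*$ from any prior tends to 1 as $\sigma_1\to\infty$.*

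The curve in Theorem 2 is the principal logit branch of McKelvey and Palfrey (1995). The hypothesis gives a precise form to the rank and stability conditions that BMRS left unspecified.

As an example, consider the $3\times3$ game in Tables 11 and 12 of BMRS, with $p_1^*=(6,2,1)/9$ and $p_2^*=(5,2,1)/8$. Measuring payoffs relative to the first action gives

$$M=\frac1{36}\begin{pmatrix}-6&0\\8&-5\end{pmatrix}.$$

The frequencies $\sqrt6/6$ and $\sqrt5/6$ satisfy condition (a) of Lemma 2 below, so this equilibrium is learned with positive probability for every $a<1/3$. Part (ii) uses only regularity, so the equilibrium is almost surely not learned under the schedule $5/\sqrt t$ of Table 12. That table in fact reports a response probability for player 2's first action of .83 at play 50,000 and .52 at play 60,000, although the corresponding beliefs are .63 and .65.

The proofs use the *scores* $z(t)=\Gamma p(t)/\sigma_t\in U$. Put

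$$\gamma_t=\frac1{t\sigma_t},\qquad\varepsilon_t=(t+1)\sigma_{t+1}-t\sigma_t.$$

Then (2) gives exactly

$$z(t+1)=z(t)+\gamma_{t+1}\big[\Gamma d(t+1)-\varepsilon_tz(t)\big].\tag{4}$$

Let $\ell(z)$ be the pair of logit distributions on $S_1,S_2$ with scores $z_1,z_2$. Thus $\ell(z(t))$ is $\pi(t)$ conditioned on the supports. The map $\ell$ is a diffeomorphism from $U$ onto the profiles with these supports. Put $z^*=\ell^{-1}(p^*)$ and $f=\Gamma\ell$. Then $f(z^*)=0$ and

$$J=Df(z^*)=\begin{pmatrix}0&\bar AP_2\\ \bar BP_1&0\end{pmatrix}.$$

The eigenvalues of $J$ are the two square roots of each eigenvalue of $M$. They are $\pm i\omega_j$ if $p^*$ is elliptic. Otherwise one of them has positive real part.

The flow $\dot z=f(z)$ is the replicator dynamics in score coordinates; see Hofbauer, Sorin and Viossat (2009) for its relation to fictitious play. It preserves volume (Eshel and Akin, 1983), which is why it has no asymptotically stable mixed equilibrium (see also Flokas et al., 2020). Convergence here comes from the term $-\varepsilon_tz$ in (4).

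Below, $E_t$ is expectation given the history at date $t$, and $\Delta X_t=X_{t+1}-X_t$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Convergence under Slow Cooling

We say that a schedule has *speed at most* $\alpha<1/2$ on $[T,\infty)$ if it is given there by a positive $C^2$ function tending to zero with

$$0\le-t\sigma'\le\alpha\sigma,\qquad t^2|\sigma''|\le\sigma.$$

This covers $\sigma_1t^{-a}$ for $a\le\alpha$. It also covers $\sigma_1/(1+\log t)$ after a date that does not depend on $\sigma_1$. Differentiating $t\sigma$ gives

$$0<\varepsilon_t\le\sigma_t,\qquad|\Delta\varepsilon_t|\le\frac{2\sigma_t}t,\qquad\frac{1-\alpha}{t+1}\le\gamma_{t+1}\varepsilon_t\le\frac1{t+1}.\tag{5}$$

Since $J$ is invertible, $f(z)=\varepsilon z$ has a smooth solution $z_\varepsilon=z^*+O(\varepsilon)$ for small ε. Put

$$x(t)=z(t)-z_{\varepsilon_t},\qquad f_\varepsilon(x)=f(z_\varepsilon+x)-f(z_\varepsilon).$$

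Choose $\rho>0$ so that unused actions are inferior by a fixed margin whenever $|p-p^*|\le\rho$. In that region $\pi(t)=\ell(z(t))+O(e^{-c/\sigma_t})$. For small $\sigma_t$ and bounded $x=x(t)$, equations (4) and (5) then give

$$E_t\Delta x=\gamma_{t+1}\big[f_{\varepsilon_t}(x)-\varepsilon_tx\big]+O(\sigma_t/t),\qquad|\Delta x|\le C\gamma_t.\tag{6}$$

**Lemma 1.** *Let $X_t$ be adapted with $X_T\le1/2$, and let $\tau\ge T$ be a stopping time. Suppose that for $T\le t<\tau$ we have $|\Delta X_t|\le\eta_t$, with $\eta_t$ deterministic, and $E_t\Delta X_t\le0$ whenever $X_t\ge1/2$. Then $\Pr(\tau<\infty,\,X_\tau\ge1)\le4\sum_{t\ge T}\eta_t^2$.*

**Proof.** The function $F(X)=\max(X-1/2,0)^2$ satisfies $F(X+h)\le F(X)+F'(X)h+h^2$. Hence $EF(X_{t\wedge\tau})\le\sum\eta_s^2$ for all $t$. Since $F\ge1/4$ on $[1,\infty)$, the result follows. ∎

**Lemma 2.** *Let $p^*$ be elliptic, and assume either*

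*(a) the frequencies are distinct, $\omega_j+\omega_l\ne\omega_m$ for all $j,l,m$, and $\alpha<1/3$; or*

*(b) $k\le2$ or the game is zero-sum, and $\alpha<1/2$.*

*Then there are $\vartheta,\delta,C>0$, with $\alpha(2+\vartheta)<1$, such that the following holds for every schedule of speed at most α on $[T,\infty)$. If*

$$\sigma_T\le\delta,\qquad|p(T)-p^*|\le\delta,\qquad|z(T)-z^*|\le\sigma_T^{3/4},\tag{7}$$

*then with conditional probability at least $1-C/(T\sigma_T^{2+\vartheta})$ we have $|\pi(t)-p^*|\le C\sigma_t^{\vartheta/2}$ for all $t\ge T$.*

**Proof.** We first construct $V_\varepsilon(x)$, smooth in $(\varepsilon,x)$ near $(0,0)$ and equal to a positive definite quadratic form plus $O(|x|^3)$, such that

$$\nabla V_\varepsilon\cdot f_\varepsilon=O(|x|^4)\ \text{ in case (a)},\qquad\nabla V_\varepsilon\cdot f_\varepsilon=0\ \text{ in case (b)}.\tag{8}$$

In case (a), $Df(z_\varepsilon)$ has zero diagonal blocks, and the product of its other two blocks is close to $M$. Its eigenvalues are therefore simple and purely imaginary, say $\pm i\omega_j(\varepsilon)$. The sum of the squared moduli of its eigencoordinates is conserved by the linear flow. Differentiation along that flow acts on cubic forms with eigenvalues $i(\pm\omega_j(\varepsilon)\pm\omega_l(\varepsilon)\pm\omega_m(\varepsilon))$, none of which is zero. We can thus add a cubic form that cancels the third-order terms of the derivative along $f_\varepsilon$.

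In case (b) there is $\kappa>0$ with $u_2\cdot\bar Bu_1=-\kappa\,u_1\cdot\bar Au_2$ for all $u\in U$. For $k=2$ this is just the condition $M<0$. Let $V_i(x_i)$ be the function that vanishes at $0$ and has gradient $u_i=\ell_i(z_\varepsilon+x)-\ell_i(z_\varepsilon)$. It is a log-sum-exp function minus its tangent plane. Since $f_\varepsilon(x)=\Gamma u$, the function $\kappa V_1+V_2$ satisfies (8).

Choose $\vartheta$ with $\alpha(2+\vartheta)<1$, taking $1<\vartheta<5/4$ in case (a) and $0<\vartheta<1$ in case (b). Put

$$b_t=\sigma_t^\vartheta,\qquad X_t=V_{\varepsilon_t}(x(t))/b_t,\qquad R=T\sigma_T^{2+\vartheta}.$$

We may assume that $R$, and hence $T$, is large, since otherwise the claim is empty. From $\sigma_t\ge\sigma_T(T/t)^\alpha$ we get

$$\gamma_t^2/b_t\le\frac1{Rt},\qquad\sum_{t\ge T}\gamma_t^2/b_t\le\frac CR.\tag{9}$$

By (7), $X_T\le C\sigma_T^{3/2-\vartheta}\le1/2$. Let τ be the first date at which $X_t\ge1$ or $|p(t)-p^*|>\rho$. The steps of $x$ are small compared with $\sqrt{b_t}$, so by induction $|x(t)|\le C\sqrt{b_t}$ up to τ. Also $|\Delta X_t|\le C\gamma_t/\sqrt{b_t}$ before τ.

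We have $x\cdot\nabla V_\varepsilon=(2+O(|x|))V_\varepsilon$, $\partial_\varepsilon V_\varepsilon=O(|x|^2)$, and $b_t/b_{t+1}\le1+\alpha\vartheta/t$. Taylor's formula with (5), (6), (8) and (9) therefore gives, for $t<\tau$,

$$t\,E_t\Delta X_t\le-\big[2(1-\alpha)-\alpha\vartheta\big]X_t+C\big(\sigma_t^{\vartheta/2}+\sigma_t^{1-\vartheta/2}+R^{-1}\big)+C\sigma_t^{\vartheta-1}.$$

The last term comes from the quartic error in (8) and is present only in case (a). The square bracket exceeds 1. For small δ and large $R$ the right side is thus negative when $X_t\ge1/2$. Lemma 1 and (9) give $\Pr(\tau<\infty,X_\tau\ge1)\le C/R$.

Before τ we have $|\pi(t)-p^*|\le C\sigma_t^{\vartheta/2}\le\rho/3$. Moreover

$$t\,(p(t)-p^*)=T(p(T)-p^*)+\sum_{s=T}^{t-1}(\pi(s)-p^*)+m_t,$$

where $m_t$ is a martingale with bounded increments and $m_T=0$. If $\delta\le\rho/3$, then $|p(\tau)-p^*|>\rho$ requires $\sup_t|m_t|/t>\rho/3$. By Doob's inequality on the intervals $[2^jT,2^{j+1}T]$, this has probability at most $C/T\le C/R$. ∎

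**Proof of Theorem 1(i).** Lemma 6 below shows that the frequency conditions in (a) hold for almost every game. Every finite history has positive probability, and for large $T$ some history gives

$$p(T)=p^*+\sigma_T(\Gamma|_U)^{-1}z^*+O(1/T).$$

Then $z(T)=z^*+O(\gamma_T)$. If $a<1/2$ this implies (7), and Lemma 2 applies with $\alpha=a$, since $T\sigma_T^{2+\vartheta}\to\infty$. If $k=1$, then $U=\{0\}$ and only the last paragraph of the preceding proof is needed. That paragraph applies for every $a$, with $|\pi(t)-p^*|\le Ce^{-c/\sigma_t}$. ∎

**Proof of Theorem 2.** The cluster points of $\bar p(\sigma)$ as $\sigma\to0$ form a connected set. Each is a Nash equilibrium (BMRS, Theorem 4), so there is only one, $p^*$.

At $\bar p(\sigma)$ the eigenvalues of $\sigma D_p\Pi$ have real parts below σ. This matrix tends to $P\Gamma$, where $P=\operatorname{diag}(P_1,P_2)$. The nonzero eigenvalues of $P\Gamma$ are those of $J=\Gamma P|_U$. Hence none has positive real part, and $p^*$ is elliptic.

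The scores $\bar z=\Gamma\bar p(\sigma)/\sigma$ satisfy $\ell(\bar z)\to p^*$ and $f(\bar z)=\sigma\bar z+O(e^{-c/\sigma})$. Thus $\bar z=z^*+O(\sigma)$. Take δ from Lemma 2 with $\alpha=1/4$. Fix $\bar\sigma\le\delta$ so that $|\bar p(\sigma)-p^*|\le\delta/2$ and $|\bar z-z^*|\le\sigma^{3/4}/2$ for all $\sigma\le\bar\sigma$. Let $T$ be the first date with $\sigma_T\le\bar\sigma$. As $\sigma_1\to\infty$, we have $T\to\infty$ and $\sigma_T\to\bar\sigma$.

It remains to follow the curve until $T$. By the implicit function theorem, $\bar p$ is a smooth function of $\beta=1/\sigma\in[0,2/\bar\sigma]$. At $\beta=0$ it is the uniform profile and the Jacobian of $\Pi-p$ is $-I$. Let $Q_\beta(e)$ be the positive definite quadratic form whose derivative along the linearization of $\dot p=\Pi-p$ at $\bar p$ is $-|e|^2$. It is smooth in β.

Put $e(t)=p(t)-\bar p(\sigma_t)$ and $X_t=Q_{\beta_t}(e(t))/r^2$. Take $r$ small enough that $X_T<1$ implies (7). For $t<T$ and $X_t<1$,

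$$r^2E_t\Delta X_t\le\frac{-|e|^2+C|e|^3}{t+1}+Cr\,\Delta\beta_t+C\,(1/t+\Delta\beta_t)^2.$$

Here $t\Delta\beta_t\le1/\sigma_1$ for the logarithmic schedule and $t\Delta\beta_t\le a/\bar\sigma$ for the power schedule. Fix $r$ small, and then $a_0\le1/4$ small. For large $T_0$ and $\sigma_1$, the drift is negative when $T_0\le t<T$ and $1/2\le X_t<1$. Also $|\Delta X_t|\le C/t$, where $C$ now depends on $r$.

For fixed $T_0$, play up to $T_0$ converges in law to independent uniform play as $\sigma_1\to\infty$. Hence $\limsup\Pr(X_{T_0}>1/2)\le C/T_0$. Lemma 1, stopped at $T$ or when $X_t$ reaches 1, gives $\limsup\Pr(X_T\ge1)\le C/T_0$. The failure probability in Lemma 2 tends to zero, and $T_0$ is arbitrary. ∎

## 4. Non-Convergence from Instability and from Sampling Error

From now on $\sigma_t=\sigma_1t^{-a}$ with $0<a<1$, and $p^*$ is regular with $k\ge2$. Constants may depend on $\sigma_1$ and $a$.

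We first dispose of the unused actions. Let the *restricted process* be (4) with $d(t+1)$ drawn from $\ell(z(t))$, started at any date from any point of $U$. On paths that learn $p^*$, unused actions have summable probabilities $O(e^{-c/\sigma_t})$. By the conditional Borel–Cantelli lemma they are played only finitely often. On these paths we also have $|z(t)-z^*|\le C|\pi(t)-p^*|$ eventually.

Given the history at any date, each finite sequence of actions within the supports is at most as likely under (2) as under the restricted process. The same inequality then holds for measurable sets of infinite sequences. It therefore suffices to show that $z(t)\to z^*$, or polynomial convergence where that is the claim, has probability zero for the restricted process. We work with this process for the rest of the paper.

**Lemma 3.** *If $p^*$ is not elliptic, then $\Pr(z(t)\to z^*)=0$.*

**Proof.** Choose $\lambda>0$ below the largest real part of an eigenvalue of $J$ and different from all these real parts. Split $U$ into the unstable and stable subspaces of $J-\lambda I$. On them take positive definite quadratic forms $Q_+$ and $Q_-$ whose derivatives along the flow of $J-\lambda I$ are positive definite and negative definite, respectively. Let Σ be the covariance of $\Gamma d$ under $p^*$, which is positive definite on $U$. For large $K$, the form $Q=KQ_+-Q_-$ satisfies

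$$\nabla Q(e)\cdot Je\ge2\lambda Q(e)+c|e|^2,\qquad\operatorname{tr}(Q\Sigma)>0.$$

Run two independent copies of the process from the same state at a large date $T$. Let $e(t)$ be their difference, and let τ be the first date at which either is farther than δ from $z^*$. Write $\gamma=\gamma_{t+1}$. Before τ, the increment of $e$ has conditional mean $\gamma[Je+O((\delta+\varepsilon_t)|e|)]$ and conditional covariance $\gamma^2[2\Sigma+O(\delta)]$. For small δ it follows that

$$E_tQ(e(t+1))\ge(1+2\lambda\gamma)Q(e(t))+c\,(\gamma|e|^2+\gamma^2).$$

Also $Q(e(t+1))$ differs from its conditional mean by at most $C(\gamma|e|+\gamma^2)$. Put

$$\Theta_t=\prod_{s=T+1}^t(1+2\lambda\gamma_s),\qquad X_t=\frac{Q(e(t))}{\gamma_T\Theta_t},\qquad v_t=\frac{\gamma|e|^2+\gamma^2}{\gamma_T\Theta_{t+1}}.$$

Then $X_T=0$, $E_t\Delta X_t\ge cv_t$, and $|\Delta X_t-E_t\Delta X_t|^2\le Cv_t$. By Hoeffding's lemma there are $\kappa,c'>0$, independent of $T$, such that $\exp(-\kappa X_t+c'\sum_{T\le s<t}v_s)$, stopped at τ, is a supermartingale.

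On $\{\tau=\infty\}$ we have $X_t\to0$, because $\Theta_t\to\infty$. We also have $\sum v_s\ge c$, because each of the first $\lfloor1/\gamma_T\rfloor$ terms is at least $c\gamma_T$. Fatou's lemma gives $\Pr(\tau=\infty)\le e^{-c}$.

Thus, from any state at any late date, a single copy remains forever within δ of $z^*$ with probability at most $e^{-c/2}<1$. By Lévy's zero-one law, the probability of eventually remaining there is zero. ∎

The remaining arguments use the fact that the process nearly preserves counting measure on a lattice. They adapt the energy method of Nash (1958).

Fix a starting date $T$ and a state $z(T)$, and choose a reference action in each support. Let $Y(t)\in\mathbb Z^n\times\mathbb Z^n$ count the plays of the other actions since $T$. Then $z(t)=z_t(Y(t))$, where $z_t$ is a deterministic affine map whose linear part is $\gamma_t$ times a fixed invertible matrix. Let $K_t$ be the transition kernel of $Y$. For a finitely supported function ν on $\mathbb Z^{2n}$, put

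$$\mathcal E(\nu)=\sum_y\sum_{j=1}^{2n}\big(\nu(y+e_j)-\nu(y)\big)^2,$$

where the $e_j$ are the unit vectors.

**Lemma 4.** *Let $t$ be large, let $\nu\ge0$ be supported where $|z_t(y)-z^*|\le1$, and let $w$ take values in $[1/2,2]$. Then*

$$\sum w\,(\nu K_t)^2\le\sum(K_tw)\,\nu^2+C\gamma_t^2\sum\nu^2-c\,\mathcal E(\nu).\tag{10}$$

*Moreover, for all $y_0\in\mathbb R^{2n}$ and all sufficiently small $s>0$,*

$$s\sum\nu^2\le C\Big(\mathcal E(\nu)+s^2\sum|y-y_0|^2\nu^2\Big).\tag{11}$$

**Proof.** Each player's step lies in $\{0,e_1,\dots,e_n\}$, and its law depends only on the opponent's counts. Call these laws $q_u(y_2)$ and $q'_v(y_1)$. Then

$$\sum_{y'}K_t(y',y)=\sum_{u,v}q_u(y_2-v)\,q'_v(y_1-u).$$

Write the two factors as $q_u(y_2)+r_{uv}$ and $q'_v(y_1)+r'_{uv}$. The corrections are $O(\gamma_t)$ and satisfy $\sum_ur_{uv}=\sum_vr'_{uv}=0$. The first-order terms therefore cancel, and each column sum of $K_t$ is $1+O(\gamma_t^2)$.

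Now use the identity

$$(\nu K_t)(y)^2=\sum_{y'}K_t(y',y)\sum_{y'}K_t(y',y)\nu(y')^2-\frac12\sum_{y',y''}K_t(y',y)K_t(y'',y)\big(\nu(y')-\nu(y'')\big)^2.$$

In the last sum keep only the pairs $\{y,y-e_j\}$. Both transition probabilities are bounded below when such a pair meets the support of ν. Multiplying by $w(y)$ and summing gives (10).

For (11), summation by parts and the Cauchy–Schwarz inequality give

$$\sum\nu^2=\sum_y\big((y-y_0)\cdot e_1\big)\big(\nu(y)^2-\nu(y+e_1)^2\big)\le C\,\mathcal E(\nu)^{1/2}\Big(\sum(1+|y-y_0|^2)\nu^2\Big)^{1/2}.$$

Multiply by $s$, apply the arithmetic–geometric mean inequality, and absorb the term $Cs^2\sum\nu^2$ into the left side. ∎

**Lemma 5.** *If $a\ge1/2$, then $\Pr(z(t)\to z^*)=0$.*

**Proof.** Start at a large date $T$. Let $\nu_t(y)$ be the probability that $Y(t)=y$ and that $z$ has stayed within δ of $z^*$ since $T$. The support of $\nu_t$ lies in a ball of radius $C\delta/\gamma_t$. Taking $s$ to be a small multiple of $\gamma_t^2/\delta^2$ in (11) gives $\mathcal E(\nu_t)\ge c\gamma_t^2\delta^{-2}\sum\nu_t^2$.

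Since $\nu_{t+1}\le\nu_tK_t$, inequality (10) with $w=1$ gives, for small δ,

$$\sum\nu_{t+1}^2\le(1-c\gamma_t^2/\delta^2)\sum\nu_t^2.$$

As $\gamma_t^2\ge c/t$, we obtain $\sum\nu_t^2\le(T/t)^{c/\delta^2}$. The support of $\nu_t$ has at most $t^{2n}$ points, so $\sum\nu_t\le t^n(\sum\nu_t^2)^{1/2}$. This tends to zero if δ is small enough. ∎

Lemmas 3 and 5 prove Theorem 1(ii).

## 5. The Cubic Terms in a Generic Game

Let $p^*$ be elliptic with $n\ge2$, and suppose its frequencies are linearly independent over the rationals. We apply the Poincaré–Dulac theorem (Arnold, 1983, chapter 5), which removes all nonresonant monomials up to any given order by a polynomial change of variables. For every $N\ge5$ it provides local coordinates $\zeta\in\mathbb C^n$ in which $\dot x=f_0(x)$ reads

$$\dot\zeta_j=\zeta_j\Phi_j(I)+O(|\zeta|^N).$$

Here $I_j=|\zeta_j|^2$, and $\Phi_j$ is a polynomial with $\Phi_j(0)=i\omega_j$. Consequently

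$$\dot I_j=I_j\big[(\Lambda I)_j+O(|\zeta|^4)\big]+O\big(|\zeta_j||\zeta|^N\big)\tag{12}$$

for a real $n\times n$ matrix Λ. The stability of the replicator flow at such equilibria, and its departure from Hamiltonian form, were studied by Hofbauer (1996). We need to know that Λ is generically invertible in every dimension, so we compute it.

Scores matter only up to constants, so identify $U_i$ with the functions on $S_i$ that have mean zero under $p_i^*$. Write $\langle\cdot\rangle$ for this mean. Choose eigenvectors $\varphi_j$ of $M$ and a basis $\psi_j$ of $U_2$ with

$$\bar AP_2\psi_j=\omega_j\varphi_j,\qquad\bar BP_1\varphi_j=-\omega_j\psi_j.\tag{13}$$

Define real numbers $h^j_{lm}$ and $g^j_{lm}$ by

$$\varphi_l\varphi_m-\langle\varphi_l\varphi_m\rangle=\sum_jh^j_{lm}\varphi_j,\qquad\psi_l\psi_m-\langle\psi_l\psi_m\rangle=\sum_jg^j_{lm}\psi_j.$$

We have $\ell_i(z^*+x)-p_i^*=P_i(e^{x_i}/\langle e^{x_i}\rangle-1)$. In the coordinates $x_1=\sum r_j\varphi_j$ and $x_2=\sum s_j\psi_j$, the flow is therefore

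$$\dot r_j=\omega_j\Big(s_j+\tfrac12\sum g^j_{lm}s_ls_m+O(|s|^3)\Big),\qquad\dot s_j=-\omega_j\Big(r_j+\tfrac12\sum h^j_{lm}r_lr_m+O(|r|^3)\Big).$$

Put $\xi_j=r_j-is_j$, $\xi_{-j}=\bar\xi_j$ and $\omega_{-j}=-\omega_j$. With sums over signed indices,

$$\dot\xi_j=i\omega_j\Big(\xi_j+\tfrac18\sum R^j_{lm}\xi_l\xi_m+\cdots\Big),\qquad R^j_{lm}=h^{|j|}_{|l||m|}+i\operatorname{sgn}(jlm)\,g^{|j|}_{|l||m|}.$$

The cubic terms inside the parentheses have real coefficients, so they contribute nothing to Λ. The quadratic terms are removed by the substitution

$$\xi_m=\zeta_m+\frac18\sum_{u,v}\frac{\omega_mR^m_{uv}}{\omega_u+\omega_v-\omega_m}\,\zeta_u\zeta_v.$$

For $j,l>0$, this adds to the coefficient of $\zeta_jI_l$ in $\dot\zeta_j$ the quantity

$$\frac{i\omega_j}{16(1+\delta_{jl})}\sum_m\left[-R^j_{jm}R^m_{l,-l}+\frac{\omega_mR^j_{lm}R^m_{j,-l}}{\omega_j-\omega_l-\omega_m}+\frac{\omega_mR^j_{-l,m}R^m_{jl}}{\omega_j+\omega_l-\omega_m}\right],$$

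where $\delta_{jl}$ is the Kronecker symbol. Later substitutions leave this coefficient unchanged, so $\Lambda_{jl}$ is twice its real part. Put

$$D_{jlm}=h^j_{lm}g^m_{jl}-g^j_{lm}h^m_{jl}.$$

The imaginary part of the first product of $R$'s is odd in $m$ and cancels in the sum. The imaginary parts of the second and third products are $-\operatorname{sgn}(m)D_{jl|m|}$ and $\operatorname{sgn}(m)D_{jl|m|}$. Combining $m$ with $-m$, and returning to positive indices, we find

$$\Lambda_{jl}=\frac1{2(1+\delta_{jl})}\sum_{m\ne j}\frac{\omega_j\omega_l\omega_m\,(\omega_j^2+\omega_m^2-\omega_l^2)\,D_{jlm}}{\big((\omega_j+\omega_l)^2-\omega_m^2\big)\big((\omega_j-\omega_l)^2-\omega_m^2\big)}.\tag{14}$$

The denominator of the summand is symmetric in $j,l,m$, so the summand is antisymmetric in $j,m$. Hence

$$2\Lambda_{ll}+\sum_{j\ne l}\Lambda_{jl}=0.\tag{15}$$

**Definition.** An *escape polynomial* for Λ is a homogeneous polynomial $W(I)$ whose derivative along $\dot I_j=I_j(\Lambda I)_j$ is positive for all $I\ge0$, $I\ne0$.

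**Lemma 6.** *In almost every game, each elliptic equilibrium with $k\ge3$ has rationally independent frequencies and $\det\Lambda\ne0$. If $k=3$ and $\det\Lambda\ne0$, there is an escape polynomial. For each $k\ge4$, one exists throughout a nonempty open set of $k\times k$ games with an elliptic, completely mixed equilibrium.*

**Proof.** Regard $(p^*,\varphi,\psi,\omega)$ as free data: two interior probability vectors, two bases modulo constants, and $n$ positive numbers. Together with $\Gamma p^*=0$, equations (13) determine $(\bar A,\bar B)$ on the supports as a continuous, rational function of the data. Every elliptic equilibrium with distinct frequencies arises in this way. Formula (14) makes Λ a rational function of the data.

We construct data with $\det\Lambda\ne0$. Take both probability vectors uniform. Let $\varphi_j$ be the orthonormal basis in which $\varphi_j$ vanishes on actions $1,\dots,j-1$ and is a nonzero constant on actions $j+1,\dots,k$. Let $\psi_j=\lambda_j\varphi_j$, with $\lambda_1=2$ and $\lambda_j=1$ otherwise. Then

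$$D_{jlm}=\langle\varphi_j\varphi_l\varphi_m\rangle^2\,\lambda_l\Big(\frac{\lambda_j}{\lambda_m}-\frac{\lambda_m}{\lambda_j}\Big).$$

Since $\varphi_1$ is a nonzero constant on the support of every other $\varphi_m$, the only nonzero values are $D_{ll1}=-D_{1ll}<0$ for $l\ge2$.

Take $\omega_1=1$, $\omega_2=2$ and $\omega_l=3^l$ for $l\ge3$. The columns $l\ge2$ of (14) are continuous at these data and equal $\beta_l(e_l-2e_1)$ with $\beta_l>0$. Nearby, the first column is

$$\mu\,(e_1-2e_2)+o(1),\qquad\mu=\frac{\omega_1^2\omega_2\,D_{112}}{4(\omega_2^2-4\omega_1^2)}.$$

As a rational function of the bases, $D_{112}$ is not identically zero: exchange the labels 1 and 2 in the example. We can therefore perturb the bases to make $D_{112}$ small and nonzero, and then perturb $\omega_2$ to make $\mu=-1$. This brings Λ arbitrarily close to the matrix $\Lambda^\circ$ with columns

$$-(e_1-2e_2),\quad\beta_2(e_2-2e_1),\quad\dots,\quad\beta_n(e_n-2e_1).$$

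Its determinant is $3\beta_2\cdots\beta_n\ne0$.

Now fix the supports. Consider the set of games with an elliptic equilibrium on these supports whose frequencies satisfy a given nontrivial integer relation in some order. Consider also the set where the frequencies are distinct, (14) is defined, and $\det\Lambda=0$. The latter property depends only on the game, because the bases in (13) are unique up to order and scale, and rescaling a pair $(\varphi_l,\psi_l)$ multiplies column $l$ by a positive number.

Each of these countably many sets is semialgebraic. Games with a repeated eigenvalue of $M$ lie in the zero set of its discriminant, which is a nonzero rational function of the payoffs. Away from those games, an interior point of one of our sets would give an open set of data on which a nonzero rational function vanishes. So each set has empty interior and, being semialgebraic, measure zero. This proves the first claim.

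If $k=3$, then (15) gives $\det\Lambda=-3\Lambda_{11}\Lambda_{22}$. In the variables $u=\Lambda_{11}I_1$ and $v=-\Lambda_{22}I_2$ the system is $\dot u=u(u+2v)$, $\dot v=-v(2u+v)$. Direct expansion shows that

$$W=(u-v)(2u+v)(u+2v)\quad\text{has}\quad\dot W=6(u^2+uv+v^2)^2.$$

Finally, for $\Lambda^\circ$ the polynomial $W=-I_1+\sum_{l\ge2}I_l$ has

$$\dot W=I_1^2+2I_1I_2+\sum_{l\ge2}\beta_l(I_l^2+2I_1I_l).$$

It is thus an escape polynomial for every matrix near $\Lambda^\circ$. When the frequencies are distinct, the data can be chosen continuously in the game, which proves the last claim. ∎

## 6. Non-Convergence beyond the Cube-Root Rate

By Theorem 1(ii) and Lemma 6, we may assume that $1/3<a<1/2$ and that $p^*$ is elliptic, with rationally independent frequencies and $\det\Lambda\ne0$.

Choose $v\in\mathbb R^n$ with $v^\top\Lambda=(1,\dots,1)$. To leading order in (12), the function $\sum v_j\log I_j$ increases at rate $|\zeta|^2$. It is singular where some $\zeta_j$ vanishes, and the $v_j$ may have either sign, so it does not give a submartingale. We use it as a weight in (10), in the manner of Davies (1987), and let the energy $\mathcal E$ absorb the singularities. A related principle for diffusions is due to Berestycki, Hamel and Nadirashvili (2005): a strong incompressible drift without suitable first integrals forces rapid exit.

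**Lemma 7.** *For every $\theta\in(0,a)$ and all large $T$, uniformly in $z(T)$,*

$$\Pr\big(|z(t)-z^*|\le T^{-\theta}\text{ for }T\le t\le2T\big)\le C\,T^n\exp\Big(-c\,\frac{T^{(3a-1)/2}}{\log T}\Big).$$

**Proof.** Write $\gamma=\gamma_T$ and $\sigma=\sigma_T$. These are comparable to $\gamma_t$ and $\sigma_t$ on $[T,2T]$. Let $\nu_t(y)$ be the probability that $Y(t)=y$ and that the stated bound has held from $T$ to $t$. On the support of $\nu_t$, the point $x_t(y)=z_t(y)-z_{\varepsilon_t}$ is $O(T^{-\theta})$. Since $f_\varepsilon(x)-f_0(x)=O(\varepsilon|x|)$, equation (6) gives

$$E_t\Delta x=\gamma_{t+1}f_0(x)+O\big((|x|+\sigma)/T\big),\qquad|\Delta x|\le C\gamma.\tag{16}$$

Take the coordinates $\zeta(x)$ of (12) with $2N\theta\ge1$, and put

$$\chi(x)=\sum_jv_j\log(I_j+\gamma^2),\qquad H(x)=\sum_j\frac{\gamma^2}{I_j+\gamma^2}.$$

On a fixed neighborhood of $0$,

$$|\chi|\le C\log T,\qquad|\nabla\chi|\le C\sqrt H/\gamma,\qquad|\nabla^2\chi|\le CH/\gamma^2.$$

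A displacement of size $O(\gamma)$ changes $H$ by at most a constant factor.

*Step 1: the drift of χ.* By (12), the choice of $v$, and $I_j/(I_j+\gamma^2)=1+O(H)$,

$$\nabla\chi\cdot f_0=|\zeta|^2+O\big(|x|^4+|x|^2H+|x|^N\sqrt H/\gamma\big).$$

Combine this with (16), Taylor's formula, and $1/(T\gamma)=\sigma$. On the support of $\nu_t$ we get

$$\begin{aligned}E_t\Delta\chi&\ge c\gamma|x|^2-CH-C\sqrt H\,\big(|x|^N+\sigma|x|+\sigma^2\big)\\&\ge c\gamma|x|^2-CH-C\big(|x|^{2N}+\sigma^2|x|^2+\sigma^4\big).\end{aligned}$$

Because $a>1/3$, we have $\sigma^2=o(\gamma)$ and $\sigma^4=O(1/T)$. Also $|x|^{2N}=O(1/T)$. Therefore

$$E_t\Delta\chi\ge c\gamma|x|^2-CH-C/T.\tag{17}$$

*Step 2: the singular term.* We claim that

$$\sum_yH(x_t(y))\,\nu_t(y)^2\le C(\log T)^2\,\mathcal E(\nu_t).\tag{18}$$

For a Lipschitz function $G$ with compact support in the unit disc of $\mathbb C$, Leray's inequality states that

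$$\int\frac{G(u)^2}{|u|^2\log^2|u|}\le4\int|\nabla G|^2.$$

It is the one-dimensional Hardy inequality in the variable $\log(1/|u|)$. Considering $|u|\ge\gamma$ and $|u|<\gamma$ separately shows that $|u|^2\log^2|u|\le(|u|^2+\gamma^2)\log^2\gamma$ on the disc, for small γ. Hence

$$\int\frac{\gamma^2G^2}{|u|^2+\gamma^2}\le4\gamma^2\log^2\gamma\int|\nabla G|^2.\tag{19}$$

Extend $\nu_t$ to a function $G$ on $\mathbb R^{2n}$ by multilinear interpolation on each unit cube. Equivalence of norms on a single cube, and the bounded ratio between values of $H$ on a cube, give

$$\sum H\nu_t^2\le C\int HG^2\,dy,\qquad\int|\nabla_yG|^2\,dy\le C\,\mathcal E(\nu_t).$$

Change variables from $y$ to $\zeta(x_t(y))$. The derivative of this map is γ times a bounded matrix with bounded inverse, and the support of $G$ is sent into $|\zeta|<1/2$. Apply (19) in each variable $\zeta_j$, integrate over the others, and change variables back. The Jacobian factors on the two sides are comparable, and $\gamma^2|\nabla_\zeta G|^2\le C|\nabla_yG|^2$. This proves (18).

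*Step 3: decay of a weighted norm.* Let $\beta=\beta_0/(\log T)^2$, where $\beta_0$ is a small constant. Put $w_t(y)=1-\beta\chi(x_t(y))$ when $x_t(y)$ lies in the fixed neighborhood above, and $w_t(y)=1$ otherwise. For large $T$, these weights lie in $[1/2,2]$. Let $\mathcal N_t=\sum w_t\nu_t^2$.

Use $\nu_{t+1}\le\nu_tK_t$, inequality (10) with $w=w_{t+1}$, and (17). Since $\gamma^2=O(1/T)$, we obtain

$$\mathcal N_{t+1}\le\Big(1+\frac CT\Big)\mathcal N_t-c\beta\gamma\sum|x_t|^2\nu_t^2+C\beta\sum H\nu_t^2-c\,\mathcal E(\nu_t).$$

By (18), for small $\beta_0$ the term containing $H$ is absorbed by half of the last term. If $y_0$ is the zero of the affine map $x_t$, then $|x_t(y)|\ge c\gamma|y-y_0|$. Applying (11) with $s^2=\beta\gamma^3$ gives

$$\mathcal N_{t+1}\le\Big(1+\frac CT-\frac{c\,\gamma^{3/2}}{\log T}\Big)\mathcal N_t.$$

Iterate this from $\mathcal N_T\le2$, and note that $T\gamma^{3/2}$ is a constant times $T^{(3a-1)/2}$. The support of $\nu_{2T}$ has at most $(T+1)^{2n}$ points, so $\sum\nu_{2T}\le(T+1)^n(2\mathcal N_{2T})^{1/2}$. This is the stated bound. ∎

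**Proof of Theorem 1(iii).** If $z(t)\to z^*$ at a polynomial rate, then for some rational $\theta\in(0,a)$ the event in Lemma 7 occurs for all large $T$. For each such θ this has probability zero. ∎

The last lemma excludes slower convergence.

**Lemma 8.** *If Λ has an escape polynomial, then almost every path with $z(t)\to z^*$ converges at a polynomial rate.*

**Proof.** Let $W$ have degree $m\ge1$, and regard it as a function of $x=z-z^*$. By (12), near $0$ we have

$$|W|\le C|x|^{2m},\qquad\nabla W\cdot f_0\ge c|x|^{2m+2}.$$

Fix $0<\eta<\min(a,1/2-a)$. The martingale increments in (4) are $O(\gamma_t)$, and $\sum t^{2\eta}\gamma_t^2<\infty$. By martingale convergence and summation by parts, their sums over intervals beginning at $t$ are almost surely $O(t^{-\eta})$, uniformly in the endpoint. Fix a path with this property on which $z(t)\to z^*$. Constants may now depend on the path.

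Divide the late dates into consecutive blocks, beginning at dates $t_i$, on each of which the step sizes sum to a number in $[1,2]$. Then $t_i$ is of order $i^{1/a}$. Put

$$x_i=z(t_i)-z^*,\qquad W_i=W(x_i),\qquad b_i=i^{-\eta/(3a)}.$$

On block $i$, the terms containing $\varepsilon_t$ in (4) sum to $O(\sigma_{t_i})$, and the discretization error is $O(\gamma_{t_i})$. By Gronwall's inequality, the path stays within $O(t_i^{-\eta})=O(b_i^3)$ of the solution of $\dot x=f_0(x)$ started at $x_i$. The norm of that solution changes by at most a constant factor during the block. Hence

$$W_{i+1}-W_i\ge c|x_i|^{2m+2}-Cb_i^3\ge c'W_i^2-Cb_i^3.\tag{20}$$

Consider large $i$. If $W_i\ge b_i$, then (20) makes the sequence increase from that point on, which contradicts $W_i\to0$. So $W_i<b_i$.

If $W_i\le-b_i$, then $W_{i+1}\ge W_i+c'b_i^2/2$. Since $\sum b_i^2=\infty$, the inequality $W_i\ge-2b_i$ holds for arbitrarily large $i$. Once true, it persists. When $-2b_i\le W_i\le-b_i$, this follows from $b_i-b_{i+1}=o(b_i^2)$. When $W_i>-b_i$, it follows from $W_{i+1}\ge-b_i-Cb_i^3$.

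Thus $W_i=O(b_i)$, and the first inequality in (20) gives $|x_i|^{2m+2}=O(b_i)$. Within block $i$ we have $|z(t)-z^*|\le C|x_i|+Cb_i^3$, so the convergence is polynomial. ∎

Lemmas 6, 7 and 8 prove Theorem 1(iv).

Two cases of the classification remain open. We do not decide the boundary exponent $a=1/3$ for $k\ge3$. For $k\ge4$ and $1/3<a<1/2$, we have not excluded convergence slower than every power of $t$ when there is no escape polynomial. Neither case affects the value of the critical exponent for polynomial learning.
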